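# Constant Regret for Low-Rank MDPs with Linked Representations: Upper and Lower Bounds without a Minimal Occupancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sturm and Tschiatschek [2025] obtain constant regret in low-rank MDPs from a sub-optimality gap, UniSOFT features and a positive minimal optimal occupancy. Together, the last two assumptions leave only finitely many reachable states. We replace the occupancy assumption by a *link*: the outgoing transitions of a state are $L$-Lipschitz in the direction of its unknown next-state embedding (a known embedding at the first step). Assume rank $d\ge2$, unique optimal actions with gap $\Delta$, UniSOFT eigenvalue $\lambda$, knowledge of these parameters, and a finite realizable class $\mathcal M$. With high probability, the total number of sub-optimal episodes can then be kept to order

$$\frac{|\mathcal A|}{\Delta^2}\Big(\frac L\Delta\Big)^{d-1}\lambda^{-(d-2)/2},$$

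up to the horizon, logarithms, a constant depending on $d$, and an additive polynomial multiple of $\log|\mathcal M|$. For $\Delta\le1/64$ and $\lambda\le1/(8d)$, we prove a lower bound with the same exponents. If one encoder generates both factors of the transition operator, the regret is a polynomial multiple of $\log|\mathcal M|$. Even then, the worst-case regret is $\Omega(\log|\mathcal M|/\lambda)$, and it is $\Omega(\sqrt T)$ without UniSOFT.

## 1 INTRODUCTION

In a low-rank MDP, the transition operator factorizes as $P_h(s'|s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle$ with both factors unknown. The appeal of the model is that learning costs depend on the logarithm of the number of candidate factorizations, and not on the number of states.

Sturm and Tschiatschek [2025] gave the first constant regret bound in this model. They assume that the features of optimal actions span the feature space (non-redundant UniSOFT). They also assume that the optimal policy visits each of its states with probability at least $d^\star_{\min}>0$. These two conditions leave at most $1/d^\star_{\min}$ reachable states per step (Lemma 3.1). Without $d^\star_{\min}$, their bound is $\tilde O(T^{2/3})$. They also ask whether UniSOFT is necessary. This leads to the following question.

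*When does UniSOFT give constant regret on an infinite state space, and how large must the constant be?*

Our starting point is that, under UniSOFT, playing well reveals how each state is entered, which is described by $\mu$. If the way a state is entered constrains the way it is left, the representation can be learned from actions that incur no regret. We contribute the following.

- For $L$-linked UniSOFT representations with a gap and known parameters, we prove constant regret on arbitrary state spaces (Theorem 4.1). A lower bound on the number of sub-optimal episodes matches the leading term in $|\mathcal A|$, $L$, $\Delta$ and $\lambda$ (Theorem 5.1).
- If $\phi$ and $\mu$ share an encoder, the constant is a polynomial times $\log(|\mathcal M|/\delta)$ (Theorem 4.2).
- UniSOFT cannot be removed from that result, even at rank two (Theorem 5.2). In this minimax sense it is necessary, although it is not needed for high-probability constant regret with known features.

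## 2 RELATED WORK

**Linear MDPs** Papini et al. [2021] introduced UniSOFT for known features. Zhang et al. [2024] obtained high-probability constant regret without it. Zhang et al. [2026] give recent gap-dependent upper and lower bounds.

**Low-Rank and Block MDPs** Worst-case guarantees were given by Agarwal et al. [2020], Uehara et al. [2022] and Cheng et al. [2023]. Song et al. [2024] study sample complexity under Lipschitz latent dynamics. The idea of describing a state by its incoming transitions comes from Block MDPs [Du et al., 2019, Misra et al., 2020, Jedra et al., 2023]. Those works decode finitely many latent states from exploratory data. We allow a continuum of embeddings and, after a warm-up, learn them from near-optimal play.

**Contextual Bandits** A gap alone does not give logarithmic regret for general finite classes. Foster et al. [2021] quantify this through disagreement coefficients, which also enter their bounds for Block MDPs. Tirinzoni et al. [2023] show that representation learning can be as hard as tabular learning. Our lower bounds borrow the device of alternatives that each change a single context. Tirinzoni et al. [2022] obtain constant regret when every wrong representation has error at least $\epsilon_{\min}$ under every policy. We need no such separation.

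## 3 PRELIMINARIES

**Notation** We write $\mathrm{TV}$ for total variation distance and $D_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le D_H$. The constant $c>0$ is absolute, and $c_d,C_d>0$ depend only on $d$. Their values may change between lines. The symbol $\mathrm{poly}$ denotes a polynomial of absolute degree. The notation $\tilde O$ hides polylogarithmic factors in $H,|\mathcal A|,d,L,1/\Delta,1/\lambda,1/\delta$ and $\log|\mathcal M|$, but never in $T$.

An MDP has state spaces $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$, and transition densities $P^\star_h$ for $h<H$. The initial distribution and the rewards $r_h\ge0$ are known, with $\sum_h\sup r_h\le1$. Let $d^\star_h$ be the occupancy of the optimal policy $\pi^\star$.

Let $\pi_t$ be the possibly randomized policy executed in episode $t$, including all exploration. Define

$$R(T)=\sum_{t\le T}(V^\star-V^{\pi_t}),\qquad K(T)=\sum_{t\le T}\mathbb P^{\pi_t}(\text{some action is sub-optimal}).$$

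### 3.1 STRUCTURAL ASSUMPTIONS

**Definition 3.1.** A *representation of rank $d$* is a factorization $P^\star_h(s'|s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle$ in $\mathbb R^d$ with $\|\phi_h\|\le1$ and $\|\int\mu_hg\|\le\sqrt d\,\|g\|_\infty$ for all $g$.

**Assumption 3.1 (Realizability).** The agent has a finite set $\mathcal M$ of transition operators that contains $P^\star$.

The usual class $\Phi\times\Psi$ is a special case.

### 3.2 GOOD REPRESENTATIONS AND INSTANCE-DEPENDENT PROPERTIES

**Assumption 3.2 (Gap).** Every state has one optimal action, and every other action has sub-optimality gap at least $\Delta\in(0,1]$.

Decomposing the regret at the first sub-optimal action gives $\Delta K(T)\le R(T)\le K(T)$.

**Definition 3.2.** A representation is *$\lambda$-UniSOFT* if $\mathbb E_{d^\star_h}[\phi_h\phi_h^\top]\succeq\lambda I$ for all $h<H$.

**Lemma 3.1.** If $\mathbb E_\rho[\phi_h\phi_h^\top]\succeq\lambda I$ with $\lambda>0$, then $\sup_{s,a}P^\star_h(s'|s,a)\le\mathbb E_\rho[P^\star_h(s'|\cdot)]/\lambda$ for every $s'$.

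*Proof.* Let $p=P_h^\star(s'|\cdot)$ and $\mu=\mu_h(s')$. Then $0\le p\le\|\mu\|$ and $\lambda\|\mu\|^2\le\mathbb E_\rho p^2\le\|\mu\|\,\mathbb E_\rho p$. ∎

With $\rho=d^\star_h$, every transition is dominated by $d^\star_{h+1}/\lambda$. This gives the finiteness claim in the introduction.

For $h\ge2$, the *direction* of a state is $\theta_h(s)=\mu_{h-1}(s)/\|\mu_{h-1}(s)\|$. States with $\mu_{h-1}(s)=0$ are never reached, and we ignore them. Initial states have no predecessor, so we take $\theta_1$ to be a known map into the unit sphere of $\mathbb R^d$.

**Definition 3.3.** Let $L\ge1$. A representation is *$L$-linked* if, for all $h<H$ and $s,s',a$,

$$\mathrm{TV}\big(P^\star_h(\cdot|s,a),P^\star_h(\cdot|s',a)\big)\le L\|\theta_h(s)-\theta_h(s')\|.$$

It has an *$L$-shared encoder* if $\phi_h(s,a)=G_{h,a}\psi_h(s)$, where $\|G_{h,a}\|\le L$, $\|\psi_h(s)\|\le1$, and $\psi_h(s)$ is a positive multiple of $\theta_h(s)$.

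A shared encoder means that $P^\star_h(s'|s,a)=\nu(s')\,\psi_{h+1}(s')^\top G_{h,a}\psi_h(s)$ for a scalar function $\nu$. A Block MDP with $d$ latent states per step and an observed initial latent state has this form, with one-hot $\psi$ and $L=\sqrt d$. In general $\psi$ may take a continuum of values. Neither definition restricts the rewards.

## 4 INSTANCE-DEPENDENT REGRET BOUNDS

### 4.1 ALGORITHM

The algorithm has an accuracy parameter $\eta\in(0,1)$, chosen in Sections C and D. Set

$$\iota=\log\frac{8H|\mathcal A||\mathcal M|}{\delta},\qquad \varepsilon=\frac{\eta^2\lambda^2}{64},\qquad \varepsilon_0=\frac{\varepsilon\lambda\Delta}{32H},\qquad B=\Big\lceil\frac{9\iota}{\varepsilon}\Big\rceil .$$

**Algorithm 1**

1. Run the warm-up of Section A to obtain a model $P^0$. Let $\pi^0$ be its deterministic optimal policy, $V^0$ its optimal value function, and $\rho_h$ the law of $(s_h,a_h)$ under $(P^0,\pi^0)$.
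2. Let $\mathcal M_h$ contain the $P\in\mathcal M$ with $\sup P_h(s'|\cdot)\le(2/\lambda)\,\mathbb E_{\rho_h}P_h(s'|\cdot)$ for all $s'$.
3. In each later episode $t$:
   - Let $\hat P_{t,h}$ be the mixture of $\mathcal M_h$ whose weights are proportional to the square roots of the likelihoods of the step-$h$ transitions since the warm-up.
   - For $2\le h<H$, the *context* $\hat b_{t,h}(s)$ is the function $\hat P_{t,h-1}(s|\cdot)$ normalized in $L^2(\rho_{h-1})$, or zero if its norm vanishes. At step 1, the context is $\theta_1(s)$.
   - Each step $h<H$ has a *local learner*, which proposes an action from the context and $r_h(s,\cdot)$. These proposals define a tentative policy.
   - Let $h_t$ be the first step by which the tentative policy has deviated from $\pi^0$ with probability above $\varepsilon$ under $P^0$. If there is none, set $h_t=H-1$.
   - Use the local learners at steps $h\le h_t$, giving each the outcome $y=V^0_{h+1}(s_{h+1})$. Follow $\pi^0$ afterwards.

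**Representation Learning** A context is a normalized column of the estimated transition operator. It does not depend on a choice of factorization, so contexts from different episodes can be compared.

**Exploration** The cut-off $h_t$ ensures that the local learners act only while the roll-in distribution is close to the optimal one. This is where UniSOFT makes the data informative about contexts.

### 4.2 ANALYSIS

In both theorems, Assumptions 3.1 and 3.2 hold, $d\ge2$, $\lambda>0$, and the agent knows $d,\Delta,\lambda,L$. Let

$$\Gamma=(L/\Delta)^{d-1}\lambda^{-(d-2)/2}.$$

**Theorem 4.1 (Linked representations).** Suppose $P^\star$ has a rank-$d$ representation that is $\lambda$-UniSOFT and $L$-linked. With probability at least $1-\delta$, Algorithm 1 with the learner of Section C satisfies

$$R(\infty)\le K(\infty)\le\tilde O\Big(\frac{C_dH|\mathcal A|\,\Gamma}{\Delta^2}+\mathrm{poly}\big(H,d,|\mathcal A|,L,\tfrac1\Delta,\tfrac1\lambda\big)\log(2|\mathcal M|)\Big).$$

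The exponential term is not multiplied by $\log|\mathcal M|$. With a shared encoder it disappears.

**Theorem 4.2 (Shared encoders).** Suppose $P^\star$ has a rank-$d$ representation that is $\lambda$-UniSOFT and has an $L$-shared encoder. With probability at least $1-\delta$, Algorithm 1 with the learner of Section D satisfies

$$R(\infty)\le K(\infty)\le\mathrm{poly}\big(H,d,|\mathcal A|,L,\tfrac1\Delta,\tfrac1\lambda\big)\log(2|\mathcal M|/\delta).$$

The good representation only has to exist. No expressiveness assumption on $\mathcal M$ is needed.

### 4.3 TECHNICAL CHALLENGES

Without $d^\star_{\min}$, an unfamiliar state can appear arbitrarily late. We therefore count mistakes instead of bounding a critical episode. Lemma B.1 shows that only $B$ visits per step ever receive an inaccurate context.

These errors are unobserved and may all fall in one region, so the local learners must tolerate them. In addition, covering the contexts by balls would cost $\lambda^{-(d-1)/2}$. The optimal exponent requires cells that are elongated along the constant function.

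## 5 THE LIMITS OF GOOD REPRESENTATIONS

The first lower bound shows that no exponent of $|\mathcal A|$, $L$, $\Delta$ or $\lambda$ in the leading term of the bound on $K(\infty)$ can be reduced.

**Theorem 5.1.** Let $d\ge2$, $|\mathcal A|\ge2$, $L\ge1$, $\Delta\le1/64$ and $0<\lambda\le1/(8d)$. There is a class of at most $C_d|\mathcal A|\Gamma$ MDPs with $H=3$, all satisfying the assumptions of Theorem 4.1, with the following property. For every $\delta\le1/64$ and every algorithm, on some member of the class,

$$K(\infty)\ge\frac{c_d|\mathcal A|\,\Gamma}{\Delta^2}\log\frac1\delta\qquad\text{and hence}\qquad R(\infty)\ge\frac{c_d|\mathcal A|\,\Gamma}{\Delta}\log\frac1\delta$$

with probability greater than $\delta$.

Letting $L$ grow shows that a gap and UniSOFT alone cannot give a constant that is polylogarithmic in $|\mathcal M|$. The next theorem shows that a gap and a shared encoder cannot either.

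**Theorem 5.2.** There is an absolute constant $\lambda_0>0$ for which the following classes exist. Their members have $H=3$, $d=|\mathcal A|=2$, gap $1/8$ and a $\sqrt2$-shared encoder.

1. For $0<\lambda\le\lambda_0$ and $m\ge1$, there is a class with $|\mathcal M|=(\lceil\lambda^{-4}\rceil+1)^m$ whose shared-encoder representations are $\lambda$-UniSOFT. For all $T\ge m\lambda^{-6}$, every algorithm has $\mathbb ER(T)\ge c\log|\mathcal M|/\lambda$ on some member.
2. Without UniSOFT, for every sufficiently large $T$ there is a class of size $O(\sqrt T)$ on which every algorithm has worst-case expected regret at least $c\sqrt T$.

Taking $\delta=1/T$ in Theorem 4.2, part 1 shows that its polynomial must be at least linear in $1/\lambda$.

## 6 DISCUSSION

### 6.1 COMPARISON WITH THE LITERATURE

**Table 1:** High-probability regret under a gap, omitting the dependence on $H$, $|\mathcal A|$ and logarithms.

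| Result | Features | Further conditions | Regret |
|---|---|---|---|
| Zhang et al. [2024] | known | none | $d^3/\Delta$ |
| Sturm and Tschiatschek [2025] | unknown | UniSOFT, $\alpha$-expressive class, $d^\star_{\min}>0$ | $d^8(\alpha\lambda)^{-4}(\Delta d^\star_{\min})^{-8}$ |
| Theorem 4.1 | unknown | UniSOFT, link | $C_d\Gamma/\Delta^2+\mathrm{poly}$ |
| Theorem 4.2 | unknown | UniSOFT, shared encoder | $\mathrm{poly}$ |

**UniSREP-UCB** On linked instances with no positive $d^\star_{\min}$, our bounds replace $\tilde O(T^{2/3})$ by a constant with high probability. The result of Sturm and Tschiatschek needs no link, so neither set of assumptions contains the other.

**Disagreement-Based Bounds** In the family of Section E.2 with $m=1$, each of $N$ models changes the optimal action of a reference model at its own rare state. The policy disagreement coefficient is of order $N$. For fixed $\lambda$, Theorem 4.2 nevertheless gives regret $O(\log N)$.

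### 6.2 LIMITATIONS

**Knowledge and Computation** The algorithm needs $d,\Delta,\lambda,L$ and $\theta_1$. It enumerates $\mathcal M$ and is not computationally efficient.

**Remaining Gaps** The leading terms for $K(\infty)$ differ by $H$, $C_d/c_d$ and logarithms. For regret they differ by a further factor $1/\Delta$. The additive polynomial is not optimized and can dominate when $d$ is small. Theorem 5.2 is a worst-case statement: individual instances without UniSOFT can be easy.

## 7 CONCLUSION & FUTURE WORK

For linked representations with a gap, UniSOFT allows constant regret without a minimal occupancy, and we determined the leading term of the number of sub-optimal episodes up to the factors listed above. It remains open whether an oracle-efficient algorithm attains these bounds, and whether $1/\lambda$ is the exact dependence for shared encoders.

## References

- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.
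- F. Chen, S. Mei, Y. Bai. Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745, 2022.
- Y. Cheng, R. Huang, J. Yang, Y. Liang. Improved sample complexity for reward-free reinforcement learning under low-rank MDPs. *ICLR*, 2023.
- S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.
- D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021.
- A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*, 2019.
- Y. Jedra, J. Lee, A. Proutière, S.-Y. Yun. Nearly optimal latent state decoding in block MDPs. *AISTATS*, 2023.
- Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*, 2023.
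- T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.
- D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.
- M. Papini, A. Tirinzoni, A. Pacchiano, M. Restelli, A. Lazaric, M. Pirotta. Reinforcement learning in linear MDPs: Constant regret and representation selection. *NeurIPS*, 2021.
- P. Rigollet, A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- Y. Song, L. Wu, D. Foster, A. Krishnamurthy. Rich-observation reinforcement learning with continuous latent dynamics. *ICML*, 2024.
- A. Sturm, S. Tschiatschek. On constant regret for low-rank MDPs. *UAI*, 2025.
- A. Tirinzoni, M. Papini, A. Touati, A. Lazaric, M. Pirotta. Scalable representation learning in linear contextual bandits with constant regret guarantees. *NeurIPS*, 2022.
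- A. Tirinzoni, M. Pirotta, A. Lazaric. On the complexity of representation learning in contextual linear bandits. *AISTATS*, 2023.
- M. Uehara, X. Zhang, W. Sun. Representation learning for online and offline RL in low-rank MDPs. *ICLR*, 2022.
- H. Zhang, Z. Zheng, L. Xue. Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297, 2026.
- W. Zhang, Z. Fan, J. He, Q. Gu. Achieving constant regret in linear Markov decision processes. *NeurIPS*, 2024.

# Supplementary Material

Sections A and B reduce the problem to the local learners. Sections C and D prove Theorems 4.1 and 4.2, Section E proves the lower bounds, and Section F contains auxiliary results. We write $e^P_h(s,a)=D_H^2(P^\star_h(\cdot|s,a),P_h(\cdot|s,a))$. We will use that nonzero vectors satisfy

$$\Big\|\frac p{\|p\|}-\frac q{\|q\|}\Big\|\le\frac{2\|p-q\|}{\max(\|p\|,\|q\|)}.\tag{1}$$

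## A THE WARM-UP

The warm-up is a likelihood-based elimination scheme in the style of Liu et al. [2023]. Initially all models survive. While two survivors have trajectory laws at TV distance above $\varepsilon_0$ under some policy $\pi$, perform the following round.

1. For each $h<H$, run an episode that follows $\pi$ before step $h$ and then acts uniformly. Record its step-$h$ transition.
2. Remove every model whose likelihood on the records of some step is below $e^{-2\iota}$ times the largest such likelihood in $\mathcal M$.

At the end, let $P^0$ be any survivor.

**Lemma A.1.** With probability at least $1-\delta/8$, the warm-up lasts at most $\mathrm{poly}(H,d,|\mathcal A|,1/\varepsilon_0)\,\iota$ episodes. Moreover, the trajectory laws of $P^0$ and $P^\star$ are within $\varepsilon_0$ in TV under every policy.

*Proof.* Let $\pi_j$ be the policy of round $j$. Let $\bar e^P_h(s)$ be the average of $e^P_h(s,\cdot)$ over actions, and put $m_{j,h}(P)=\mathbb E^{\pi_j}\bar e^P_h(s_h)$. If $\ell_{i,h}$ is the step-$h$ likelihood after $i$ rounds, then

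$$\sqrt{\ell_{i,h}(P)/\ell_{i,h}(P^\star)}\;\exp\Big(\tfrac12\sum_{j\le i}m_{j,h}(P)\Big)$$

is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/8$ it stays below $e^\iota$ for all $P$ and $h$. Then $P^\star$ survives, and every survivor satisfies $\sum_{j\le i}m_{j,h}(P)\le4\iota$.

At the start of round $i$, some survivor $P$ is at distance above $\varepsilon_0/2$ from $P^\star$ under $\pi_i$. That distance is at most $\sum_h(\mathbb E^{\pi_i}e^P_h)^{1/2}$. Hence $m_{i,h}(P)\ge\varepsilon_0^2/(4H^2|\mathcal A|)$ for some $h$, and we charge the round to this $h$.

For $h\ge2$,

$$m_{j,h}(P)=\Big\langle\mathbb E^{\pi_j}\phi_{h-1},\int\mu_{h-1}\bar e^P_h\Big\rangle,$$

where the vectors have norms at most $1$ and $2\sqrt d$. For $h=1$ there is such a factorization in dimension one. Since $\sum_{j<i}m_{j,h}(P)^2\le8\iota$, Lemma F.2 bounds the number of rounds charged to each $h$ as claimed. ∎

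We work on this event in Sections A to D. Define $f_a(s)=\mathbb E[V^0_{h+1}(s_{h+1})\mid s_h=s,a_h=a]$, suppressing $h$.

**Lemma A.2.**

1. Under any policy, the probability of meeting a state where $\pi^0\ne\pi^\star$ is at most $\varepsilon/16$.
2. $\mathbb E_{\rho_h}[\phi_h\phi_h^\top]\succeq(\lambda/2)I$, and $P^\star\in\mathcal M_h$.
3. If $|\hat f_a-f_a(s)|\le\Delta/4$ for all $a$, then the maximizer of $r_h(s,a)+\hat f_a$ is optimal.

*Proof.* We have $V^\star-V^{\pi^0}\le2\varepsilon_0$, so $\pi^0$ errs with probability at most $2\varepsilon_0/\Delta$. The runs of $\pi^0$ and $\pi^\star$ can be coupled until they first disagree. Thus $d^\star_h(\pi^0\ne\pi^\star)\le2\varepsilon_0/\Delta$ and $\mathrm{TV}(\rho_h,d^\star_h)\le3\varepsilon_0/\Delta\le\lambda/2$. Lemma 3.1 gives part 1, since $2H\varepsilon_0/(\lambda\Delta)=\varepsilon/16$, and it also completes part 2.

For part 3, let $F=\{V^0_{h+1}>V^\star_{h+1}\}$, and let $Y$ be the return from step $h+1$. Follow $\pi^\star$ through step $h$ and $\pi^0$ afterwards. Applying Lemma A.1 twice gives

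$$\mathbb E[1_FV^0_{h+1}]\le\mathbb E_{P^0}[1_FY]+\varepsilon_0\le\mathbb E[1_FV^\star_{h+1}]+2\varepsilon_0 .$$

The symmetric argument on $F^c$ follows $\pi^\star$ throughout. Together they give $\mathbb E_{d^\star_{h+1}}|V^0_{h+1}-V^\star_{h+1}|\le4\varepsilon_0$. By Lemma 3.1,

$$|r_h(s,a)+f_a(s)-Q^\star_h(s,a)|\le4\varepsilon_0/\lambda\le\Delta/8$$

for all $s,a$. The total error is therefore below $\Delta/2$. ∎

## B LEARNING CONTEXTS FROM NEAR-OPTIMAL PLAY

For $2\le h<H$, define $U:\mathbb R^d\to L^2(\rho_{h-1})$ by $Uv=\langle\phi_{h-1}(\cdot),v\rangle$. At step 1, let $U$ be the identity. Lemma A.2 gives

$$\sqrt{\lambda/2}\,\|v\|\le\|Uv\|\le\|v\|.\tag{2}$$

The *true context* is $b(s)=U\theta_h(s)/\|U\theta_h(s)\|$. A *visit* is a call to a local learner. It is *corrupted* if $\|\hat b_{t,h}(s)-b(s)\|>\eta$, and *clean* otherwise. Visits at step 1 are always clean.

**Lemma B.1.** With probability at least $1-\delta/4$, each step has at most $B$ corrupted visits in total.

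*Proof.* We first recall the guarantee for square-root weights [Chen et al., 2022]. Fix $h\ge2$. Let $d_t$ be the law of $(s_{h-1},a_{h-1})$ in episode $t$, and let $w_t$ be the weights on $\mathcal M_{h-1}$. Let $W_t$ be the sum over $\mathcal M_{h-1}$ of the square-root likelihood ratios against $P^\star$. Then $W_t\ge1$ and

$$\mathbb E[W_{t+1}\mid\text{past}]=W_t\big(1-\tfrac12\mathbb E_{P\sim w_t}\mathbb E_{d_t}e^P_{h-1}\big).$$

By Ville's inequality and convexity of $D_H^2$, with probability at least $1-\delta/8$ all steps satisfy

$$\sum_t\mathbb E_{d_t}e^{\hat P_t}_{h-1}\le2\iota.\tag{3}$$

Now suppose $h\le h_t$. The definition of $h_t$ and Lemma A.1 give $\mathrm{TV}(d_t,\rho_{h-1})\le\varepsilon+\varepsilon_0\le2\varepsilon$.

Consider a state $s$ whose visit would be corrupted. Put $p=P^\star_{h-1}(s|\cdot)$, $q=\hat P_{t,h-1}(s|\cdot)$ and $m=\max(\sup p,\sup q)$. Mixtures inherit the condition defining $\mathcal M_{h-1}$, so $\max(\|p\|,\|q\|)\ge\lambda m/2$. By (1), or directly if $q=0$,

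$$\|p-q\|^2\ge\eta^2\lambda^2m^2/16=4\varepsilon m^2.$$

Since $(p-q)^2\le m^2$, it follows that $\mathbb E_{d_t}(p-q)^2\ge2\varepsilon m^2$. Therefore

$$\mathbb E_{d_t}(\sqrt p-\sqrt q)^2\ge\frac{\mathbb E_{d_t}(p-q)^2}{4m}\ge\frac\varepsilon2\,\mathbb E_{d_t}p .$$

Integrating over such $s$ bounds the probability of a corrupted visit by $(2/\varepsilon)\mathbb E_{d_t}e^{\hat P_t}_{h-1}$. By (3), these probabilities sum to at most $4\iota/\varepsilon$. Lemma F.1 and a union bound over $h$ finish the proof. ∎

**Lemma B.2.** Let $X$ be the total number of sub-optimal actions taken by the local learners. With probability at least $1-\delta/8$, the episodes after the warm-up contribute at most $4X+4\iota$ to $K(\infty)$.

*Proof.* The policy $\pi^0$ is optimal at step $H$. So if $h_t=H-1$, every mistake is made by a local learner.

Otherwise, the learners deviate from $\pi^0$ with true probability above $\varepsilon-\varepsilon_0$. By Lemma A.2, they err with probability at least $\varepsilon-\varepsilon_0-\varepsilon/16\ge\varepsilon/16$, while $\pi^0$ errs with probability at most $\varepsilon/16$.

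In both cases, the probability of a mistake is at most twice that of a learner's mistake. Apply Lemma F.1. ∎

It remains to bound $X$, with failure probability at most $\delta/2$.

## C CONSTANT REGRET WITH LINKED REPRESENTATIONS

The learner combines binning [Rigollet and Zeevi, 2010] with subsampled exploration, an idea from corruption-robust bandits [Lykouris et al., 2018, Gupta et al., 2019]. Set

$$\eta=\frac{\Delta\sqrt\lambda}{1200L},\qquad\tau=\frac{\Delta}{160L\sqrt d}.$$

At step 1, the *cells* form a fixed partition of the sphere into at most $C_d(L/\Delta)^{d-1}$ sets of diameter at most $\Delta/(8L)$. At later steps, a context $\hat b$ joins the oldest cell whose center $z$ satisfies

$$\|\hat b-\beta z-\gamma\mathbf 1\|\le4\eta\quad\text{for some }\beta\in[\tfrac12,2],\ |\gamma|\le\tau .$$

If there is no such cell, it becomes the center of a new one.

**Lemma C.1.** Clean visits $s,s'$ to the same cell satisfy $|f_a(s)-f_a(s')|\le\Delta/8$. At each step, at most $N=C_d\Gamma\log(1/\eta)$ cells are opened by clean visits.

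*Proof.* Both claims are immediate at step 1, so let $h\ge2$.

The true contexts of $s$ and $s'$ satisfy the membership condition with $5\eta$ in place of $4\eta$. Eliminating the center gives

$$\|b(s)-\beta b(s')-\gamma\mathbf 1\|\le25\eta$$

for some $\beta>0$ and $|\gamma|\le5\tau$. Write $b(s)=Uu$ and $b(s')=Uu'$. Since transition densities integrate to one, $\mathbf 1=U\int\mu_{h-1}$, and $\|\int\mu_{h-1}\|\le\sqrt d$. By (2), $\|u\|\ge1$ and

$$\|u-\beta u'\|\le25\eta\sqrt{2/\lambda}+5\tau\sqrt d\le\Delta/(16L).$$

By (1), $\|\theta_h(s)-\theta_h(s')\|\le\Delta/(8L)$. The link gives the first claim.

For the second claim, write a true context as $b=\cos\alpha\,\mathbf 1+\sin\alpha\,\xi$. Here $\alpha\in[0,\pi/2]$, and $\xi$ is a unit vector orthogonal to $\mathbf 1$ in the range of $U$, so it lies on a $(d-2)$-dimensional sphere. Partition the true contexts as follows.

- The cap $\alpha\le\eta/2$ is one piece. It has diameter at most $\eta$.
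- Outside the cap, split $\alpha$ into intervals with endpoint ratio at most $1+\tau/2$, and split $\xi$ into sets of diameter at most $\eta$.

There are at most $C_d\tau^{-1}\eta^{-(d-2)}\log(1/\eta)\le N$ pieces. For $b,b'$ in one piece outside the cap, take

$$\beta=\frac{\sin\alpha}{\sin\alpha'}\in[\tfrac12,2],\qquad\gamma=\frac{\sin(\alpha'-\alpha)}{\sin\alpha'}\in[-\tau,\tau].$$

Then $b-\beta b'-\gamma\mathbf 1=\sin\alpha\,(\xi-\xi')$ has norm at most $\eta$. In the cap, take $\beta=1$ and $\gamma=0$. Replacing $b,b'$ by clean estimates adds at most $3\eta$. Hence each piece contributes at most one clean center. ∎

**The Learner** Let $J=\lceil\log_2(16B/\Delta)\rceil$ and

$$n_0=\Big\lceil \frac{c|\mathcal A|}{\Delta^2}\log\frac{8H|\mathcal A|(N+B)(J+1)}{\delta}\Big\rceil$$

for a large constant $c$. Split the visits to each cell into epochs $j=0,\dots,J$ of lengths $2^jn_0$. In epoch $j$, each visit *explores* with probability $2^{-j}$ by taking a uniform action. At the end of the epoch, set

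$$\hat f_a=\frac{|\mathcal A|}{n_0}\sum_{\text{visits of this epoch that explored }a}y .$$

All other visits maximize $r_h(s,a)+\hat f_a$, using the latest estimates of their cell. After epoch $J$, the cell stops exploring.

*Proof of Theorem 4.1.* By Lemmas B.1 and C.1, each step has at most $N+B$ cells.

For a completed epoch, $\hat f_a$ minus the average of $f_a$ over the epoch's visits is a sum of martingale differences. Its increments and its total conditional variance are at most $|\mathcal A|/n_0$. By Freedman's inequality and a union bound, with probability at least $1-\delta/4$ all these differences are at most $\Delta/16$ in absolute value.

Call an epoch *bad* if more than a fraction $\Delta/16$ of its visits are corrupted. If a completed epoch is not bad, then every clean visit $s$ to its cell satisfies

$$|\hat f_a-f_a(s)|\le\Delta/16+\Delta/16+\Delta/8=\Delta/4 .$$

By Lemma A.2, the greedy action at such a visit is optimal. Epoch $J$ is too long to be bad. Mistakes at a given step therefore occur only at the following visits.

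- Corrupted visits, of which there are at most $B$.
- Visits in an epoch that follows a bad epoch, of which there are at most $32B/\Delta$.
- Exploring visits. By Lemma F.1 there are at most $2(N+B)(J+1)n_0+\iota$, with failure probability at most $\delta/8$ over all steps.

Thus $X=\tilde O(H|\mathcal A|\,d\,(N+B)/\Delta^2)$. Lemmas A.1 and B.2 give the theorem. ∎

## D CONSTANT REGRET WITH A SHARED ENCODER

Let $\Lambda=L\sqrt{2d/\lambda}$. We have $f_a(s)=\langle w_a,\psi_h(s)\rangle$ and $1=\langle e,\psi_h(s)\rangle$, where

$$w_a=G_{h,a}^\top\int\mu_hV^0_{h+1},\qquad e=G_{h,a}^\top\int\mu_h$$

have norms at most $L\sqrt d$. By (2), there are vectors $W,E$ of norm at most $\Lambda$ such that, for all $s$,

$$\langle E,b(s)\rangle\ge1,\qquad f_a(s)=\frac{\langle W,b(s)\rangle}{\langle E,b(s)\rangle}.\tag{4}$$

Both $b$ and $f_a$ can be computed from a transition operator. For each action and each $P\in\mathcal M$, choose a pair $g=(W,E)$ of norms at most $\Lambda$ that satisfies (4) for $P$, if one exists. Call these pairs *candidates*, and let $g^\star=(W^\star,E^\star)$ be the one chosen for $P^\star$.

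A candidate is *admissible* at $\hat b$ if $\langle E,\hat b\rangle\ge\frac12$ and $\langle W,\hat b\rangle/\langle E,\hat b\rangle\in[-\frac12,\frac32]$. Its prediction $g(\hat b)$ is this ratio if it is admissible, and $-1$ otherwise. For a small constant $c$, set

$$D=\frac{d^2\Lambda^4}{\Delta^2}\log\frac{2\Lambda}{\Delta},\qquad\eta=\frac{c}{\Lambda\sqrt D}\le\frac{\Delta}{128\Lambda},\qquad\beta_n=6B+24\Lambda^2\eta^2n+2\iota .$$

**The Learner** Each action has a list of records $(\hat b_i,y_i)$. When it has $n$ records, a candidate is *active* if its squared loss is within $\beta_n$ of the smallest loss.

If some action has two active admissible candidates whose predictions differ by more than $\Delta/8$, play it and record the outcome. Otherwise act greedily, taking $\hat f_a$ from any active admissible candidate, or zero if there is none.

*Proof of Theorem 4.2.* Fix a step and an action. Let $f_i$ be the conditional mean of $y_i$, and put $S(g)=\sum_{i\le n}(g(\hat b_i)-f_i)^2$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-\delta/4$, all steps, actions, candidates and $n$ satisfy

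$$\tfrac12S(g)-\iota\le\sum_{i\le n}\big[(g(\hat b_i)-y_i)^2-(f_i-y_i)^2\big]\le\tfrac32S(g)+\iota .$$

At a clean visit, $g^\star$ is admissible and has error at most $4\Lambda\eta$. At any visit its error is at most 2. So $S(g^\star)\le4B+16\Lambda^2\eta^2n$. It follows that $g^\star$ is always active and that every active $g$ has $S(g)\le4\beta_n$.

At a clean unrecorded visit, the estimation error is thus at most $\Delta/8+4\Lambda\eta\le\Delta/4$, and the action is optimal. It remains to count the records.

For $g=(W,E)$, define the quadratic form

$$Q_g(b)=\langle W,b\rangle\langle E^\star,b\rangle-\langle W^\star,b\rangle\langle E,b\rangle .$$

At a true context with mean $f$, it equals $\langle E^\star,b\rangle(\langle W,b\rangle-f\langle E,b\rangle)$.

At a clean record $i$, some active admissible $g$ has $|g(\hat b_i)-f_i|>\Delta/16$. Hence

$$|Q_g(b_i)|\ge\Delta/32-2\Lambda\eta\ge\Delta/64.$$

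At every earlier clean record $j$,

$$|Q_g(b_j)|\le2\Lambda^2\big(|g(\hat b_j)-f_j|+\eta\big).$$

This also holds if $g$ was inadmissible there, because its error was then at least 1. So the sum of $Q_g(b_j)^2$ over earlier clean records is at most $8\Lambda^4(4\beta_n+n\eta^2)$ for any $n\ge i$.

True contexts lie in a $d$-dimensional space. Thus $Q_g(b)$ is a linear function of $b\otimes b\in\mathbb R^{d^2}$ with coefficient norm at most $2\Lambda^2$. Applying Lemma F.2 to the clean records among the first $n$ gives

$$n=O\big(D(B+\Lambda^2\eta^2n)\big).$$

By the choice of $\eta$, the last term is at most $n/2$, so $n=O(DB)$. Therefore $X=O(H|\mathcal A|DB)$, and Lemmas A.1 and B.2 finish the proof. ∎

## E LOWER BOUNDS

### E.1 PROOF OF THEOREM 5.1

Each alternative model improves one action at one state. It also comes with its own factorization, which magnifies the directions around that state so that the link holds. This magnification produces the dependence on $\lambda$.

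**States.** Put $\tau=8\Delta/L\le1/8$ and $\sigma=2\sqrt{d\lambda}<1$. Choose a maximal symmetric set $\Xi$ of unit vectors in $\mathbb R^{d-1}$ such that, whenever $\xi'\ne\pm\xi$, the component of $\xi'$ orthogonal to $\xi$ has norm at least $8\tau\sigma$. By comparing volumes, $|\Xi|$ is of order $(\tau\sigma)^{-(d-2)}$, up to constants depending on $d$.

- The initial state $u$ is uniform on $\{\pm e_i\}\subset\mathbb R^{d-1}$, and $\theta_1(u)=(1,u)/\sqrt2$.
- Step 2 has one *test state* $x$ for each vector $y_x=r\xi$, where $\xi\in\Xi$ and $r\in\{\frac12,\frac12+4\tau,\dots\}\cap[\frac12,1]$. Their number $N$ lies between $c_d\Gamma$ and $C_d\Gamma$, and is at least 2.
- Step 2 also has *anchors* $v_1,\dots,v_d$, with $y_{v_i}=0$.
- Step 3 has the states $\mathrm{good}$ and $\mathrm{bad}$.

**Transitions.** Let $\nu$ spread mass $\sigma/4$ evenly over the test states and the rest evenly over the anchors. For every action, set

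$$P_1(x|u,a)=\nu(x)(1+\langle u,y_x\rangle).$$

This is a probability distribution because $\Xi$ is symmetric.

In the null model, action 1 at step 2 leads to $\mathrm{bad}$, and every other action leads to $\mathrm{good}$ with probability $\frac12$. For each test state $x$ and action $a\ge2$, the alternative $(x,a)$ raises this one probability to $\frac12+8\Delta$.

**Rewards.** Action 1 earns $\Delta$ at steps 1 and 3, and $\mathrm{good}$ earns a further $\frac14$. At step 2, action 1 earns $\frac18+\Delta$ at the test states and at $v_1$. Action 2 earns $\Delta$ at the other anchors. All other rewards are zero. Every model satisfies Assumption 3.2. The optimal action at a test state is 1, except that $a$ is optimal at $x$ in alternative $(x,a)$.

**Representation at Step 1.** Consider an alternative whose modified state has vector $y=r\xi$. For the null model, take any $\xi\in\Xi$. Let $S$ fix $\xi$ and multiply $\xi^\perp$ by $1/\sigma$. Define

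$$\phi_1(u,a)=\big(\tfrac{\sqrt3}2,\tfrac12S^{-1}u\big),\qquad\mu_1(x)=\nu(x)\big(\tfrac2{\sqrt3},2Sy_x\big).$$

Then $\|\phi_1\|\le1$, and $\|\int\mu_1g\|^2\le\frac43+\frac14\le d$ whenever $\|g\|_\infty\le1$. The second moment of $\phi_1$ has smallest eigenvalue at least $\sigma^2/(4d)=\lambda$.

**Representation at Step 2.** Take $\mu_2(\mathrm{good})=(1,0,\frac12,\dots,\frac12)$ and $\mu_2(\mathrm{bad})=(0,1,\frac12,\dots,\frac12)$. Let $\phi_2$ be the pair of transition probabilities padded with zeros, except that $\phi_2(v_i,2)=e_i$ for $i\ge3$.

The optimal features at the anchors are $e_2,\frac{e_1+e_2}2,e_3,\dots,e_d$, and each has probability at least $3/(4d)$. The smallest eigenvalue is therefore at least $1/(8d)\ge\lambda$.

**The Link.** Distinct initial directions are at distance at least 1, so the link holds at step 1. At step 2, only the modified state has different transitions, and they differ by $8\Delta=L\tau$ in TV.

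Every other state $x'$ satisfies $\|y-Sy_{x'}\|\ge4\tau$. On the line through $\xi$ this follows from the spacing of the radii. Off that line it follows from the choice of $\Xi$ and the factor $1/\sigma$.

The two directions are those of $(1,\sqrt3y)$ and $(1,\sqrt3Sy_{x'})$. Let $\zeta\ge4\sqrt3\tau$ be the distance between these vectors. Their norms are at most $2$ and $2+\zeta$, and they span a parallelogram of area at least $\zeta$. The sine of their angle is thus at least $\zeta/(2(2+\zeta))\ge\tau$. So the directions are at distance at least $\tau$, and the representation is $L$-linked.

**Change of Measure.** Suppose that $K(\infty)\le K_0$ with probability at least $1-\delta$ in every model. By Lemma F.1, with probability at least $1-2\delta$ at most $K_1=2K_0+\log(1/\delta)$ episodes contain a mistake.

Let $F$ be the event that actions other than 1 are played at test states at most $K_1$ times in total. Under the null model, $F$ has probability at least $1-2\delta$. Under an alternative, the modified state is visited infinitely often, so $F$ forces infinitely many mistakes and has probability at most $2\delta$.

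Stop the interaction as soon as $F$ fails, before the outcome of that action is seen. Let $n_{x,a}$ count the observed outcomes of $(x,a)$, so that $\sum_{x,a}n_{x,a}\le K_1$. We have $\mathrm{kl}(\frac12,\frac12+8\Delta)\le256\Delta^2$. The chain rule and the Bretagnolle–Huber inequality give

$$256\Delta^2\,\mathbb E_{\rm null}[n_{x,a}]\ge\log\frac1{8\delta}\ge\frac12\log\frac1\delta .$$

Summing over alternatives gives $K_1\ge N(|\mathcal A|-1)\log(1/\delta)/(512\Delta^2)$. Since $\Delta\le1/64$,

$$K_0\ge\frac{N(|\mathcal A|-1)\log(1/\delta)}{2048\Delta^2}.\qquad∎$$

### E.2 PROOF OF THEOREM 5.2

**The Family.** Let $0\le\lambda\le1/36$. The initial state is uniform on $\{u_+,u_-\}$. Step 2 has latent states $z,w$, and step 3 has the states $\mathrm{good}$ and $\mathrm{bad}$. Set

$$P(z|u_\pm,1)=\tfrac{1\pm\sqrt{2\lambda}}2,\qquad P(z|u_\pm,2)=\tfrac12\pm\tfrac14,$$

$$P(\mathrm{good}|z,1)=P(\mathrm{good}|w,1)=\tfrac12,\qquad P(\mathrm{good}|z,2)=\tfrac34,\qquad P(\mathrm{good}|w,2)=\tfrac14.$$

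Action 1 earns $\frac14$ at steps 1 and 3, and $\mathrm{good}$ earns a further $\frac12$. The optimal action is 2 at $z$ and 1 elsewhere, with gap at least $\frac18$.

Step 2 has test states $x_{g,i}$ for $g\in[m]$ and $i\in[N]$. A model is indexed by $I\in\{0,\dots,N\}^m$. The state $x_{g,i}$ belongs to $z$ if $I_g=i$, and to $w$ otherwise. Its latent state emits it with probability $q=1/(2mN)$. Each latent state puts its remaining mass, which is at least $\frac12$, on a private state.

Take $\psi$ to be one-hot, $\phi$ to be the latent transition probabilities, and $\mu$ to be the emission probabilities. This is a $\sqrt2$-shared encoder. The smallest eigenvalue is $\lambda$ at step 1 and at least $1/36$ at step 2.

**Lemma E.1.** Let $n\ge1$ be an integer with $32\lambda n+6\le\frac14\log(N/n)$, and let $T=8mNn$. Every algorithm has $\mathbb ER(T)\ge mn/64$ on some model.

*Proof.* Draw the $I_g$ independently, equal to 0 with probability $\frac12$ and otherwise uniform on $[N]$. Let $Z$ count the plays of action 2 at step 1. Let $X_g$ be $Z/m$ plus the number of sub-optimal actions at the test states of group $g$. The expected regret is at least $\frac18\sum_g\mathbb EX_g$, so it suffices to show $\mathbb EX_g\ge n/8$.

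Fix the other coordinates, and let $\mathbb P_i$ be the law of the interaction when $I_g=i$. Let $Y_i$ count the plays of action 2 at $x_{g,i}$. If $\mathbb E_0X_g\ge n$, we are done. Assume therefore that $\mathbb E_0[\sum_iY_i+Z/m]<n$.

The step-1 transitions under $\mathbb P_0$ and $\mathbb P_i$ differ only at $x_{g,i}$ and at the two private states. Their $\chi^2$-divergence is at most $8q\lambda+q1\{a=2\}+2q^2$. At step 2 they differ only at $(x_{g,i},2)$, with KL divergence below 1. Since $Tq=4n$,

$$\frac1N\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le32\lambda n+8nq+q\,\mathbb E_0Z+\frac1N\sum_i\mathbb E_0Y_i .$$

We need the divergence in the opposite direction, so we truncate the interaction. Stop it when action 2 is first chosen at $x_{g,i}$, or when action 2 is chosen at step 1 for the $(mN)$-th time, in both cases before the outcome is seen. Let $A_i$ be the event that this happens within $T$ episodes, and let $\bar{\mathbb P}_i$ and $\bar{\mathbb P}_{0,i}$ be the laws of the stopped interaction.

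The same $\chi^2$ bound holds with the two models exchanged, and the stopped interaction contains no outcome of $(x_{g,i},2)$. Hence

$$\mathrm{KL}(\bar{\mathbb P}_i\|\bar{\mathbb P}_{0,i})\le32\lambda n+8nq+qmN\le32\lambda n+5 .$$

By Markov's inequality,

$$\frac1N\sum_i\mathbb P_0(A_i)\le\frac1N\,\mathbb E_0\Big[\sum_iY_i+\frac Zm\Big]\le\frac nN .$$

Data processing, convexity and $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ now give

$$\frac1N\sum_i\mathbb P_i(A_i)\le\frac{32\lambda n+6}{\log(N/n)}\le\frac14 .$$

Under $\mathbb P_i$, the number of visits to $x_{g,i}$ dominates a $\mathrm{Bin}(T,q/4)$ variable. This variable has integer mean $n$, so it is at least $n$ with probability at least $\frac12$. Outside $A_i$, each such visit is a mistake. Thus $\frac1N\sum_i\mathbb E_iX_g\ge n/4$, which gives $\mathbb EX_g\ge n/8$. ∎

For part 1 of Theorem 5.2, take $N=\lceil\lambda^{-4}\rceil$ and $n=\lfloor\log N/(512\lambda)\rfloor$. If $\lambda_0$ is small enough, then $1\le n\le\sqrt N$, the condition of Lemma E.1 holds, and $8Nn\le\lambda^{-6}$. Moreover $mn\ge c\log|\mathcal M|/\lambda$. Since regret is nondecreasing in $T$, the claim follows.

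For part 2, take $\lambda=0$, $m=1$, $N=\lceil e^{24}\rceil n$, and the largest $n$ with $8Nn\le T$. ∎

## F AUXILIARY RESULTS

**Lemma F.1.** Let adapted events $A_t$ have conditional probabilities $p_t$, and let $x>0$. Each of the following holds for all $T$ simultaneously with probability at least $1-e^{-x}$:

$$\sum_{t\le T}1_{A_t}\le2\sum_{t\le T}p_t+x,\qquad\sum_{t\le T}p_t\le2\sum_{t\le T}1_{A_t}+2x .$$

*Proof.* Apply Ville's inequality to the supermartingales $\exp\sum_t(1_{A_t}-2p_t)$ and $\exp\sum_t(p_t/2-1_{A_t})$. ∎

The last lemma is the linear case of the eluder counting argument of Russo and Van Roy [2013].

**Lemma F.2.** Let $v_i,w_i\in\mathbb R^k$ for $i\le n$, with $\|v_i\|\le1$ and $\|w_i\|\le W$. Suppose that $|\langle v_i,w_i\rangle|\ge\gamma$ and $\sum_{j<i}\langle v_j,w_i\rangle^2\le\beta$ for all $i$. Then

$$n=O\big(k(1+\beta/\gamma^2)\log(2+W/\gamma)\big).$$

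*Proof.* We may assume $\beta\ge\gamma^2$. Let $\Sigma_i=(\beta/W^2)I+\sum_{j<i}v_jv_j^\top$. Then $\|w_i\|^2_{\Sigma_i}\le2\beta$, so $\|v_i\|^2_{\Sigma_i^{-1}}\ge\gamma^2/(2\beta)$. Comparing determinant and trace gives

$$\Big(1+\frac{\gamma^2}{2\beta}\Big)^n\le\Big(1+\frac{nW^2}{k\beta}\Big)^k .$$

Thus $x=n\gamma^2/(k\beta)$ satisfies $x\le4\log(1+xW^2/\gamma^2)$, which implies $x=O(\log(2+W/\gamma))$. ∎
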